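\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{example*}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathsf{T}}

\title{Scalar-Linear Multi-Message Private Information Retrieval\\ with $D+1$ Servers: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multi-message Private Information Retrieval (MPIR), a user fetches $D$ of $K$ messages replicated on $N$ non-colluding servers, and no server may learn which ones. For $N=D+1$ and fields of size $q>D$, Wang, Heidarzadeh, and Sprintson gave upper and lower bounds on the best download rate of a scalar-linear scheme, and showed that the bounds meet when $D$ divides $K$. We give a short, self-contained proof of these results that holds for every $q\geq 3$. The probability of a query is an explicit function of its Hamming weight, and this one formula yields both privacy and the rate. The upper bound is a dimension count, and the equality of the bounds when $D$ divides $K$ follows from Vandermonde's identity. A separate construction shows that, when $N=D+1$ and $D$ divides $K$, coefficients $0$ and $1$ suffice to reach the linear capacity over every finite field, including the binary one.
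\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR)~\cite{CGKS} asks how a user can read part of a replicated dataset, with as small a download as possible, without telling any server which part is being read. For a single desired message, Sun and Jafar~\cite{SJ} found the best download rate, and Tian, Sun, and Chen~\cite{TSC} attained it with the smallest message size by using randomized queries. Banawan and Ulukus~\cite{BU} introduced the multi-message problem (MPIR), with $N$ servers, $K$ messages, and $D$ desired messages. They determined its capacity when $D\geq K/2$ or $D\mid K$, using schemes that cut each message into many sub-packets.

Wang, Heidarzadeh, and Sprintson~\cite{WHS22} studied \emph{scalar-linear} schemes, which leave the messages whole. For $N=D+1$ and field size $q>D$, they obtained a rate $R$, defined through powers of a $D\times D$ matrix, which equals the capacity when $D\mid K$. Their proof arranges cyclically shifted query supports in a table with four indices, derives a system of privacy equations by case analysis, and solves a linear program. The case $D\mid K$ is then treated through the characteristic roots of a recurrence.

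The simplest earlier proof that we know of is in the same authors' extension to $N\equiv 1\pmod D$~\cite{WHS25}. It replaces the table by a random pair of weights. It keeps the cyclic shifts, the case analysis leading to the privacy equations, and the characteristic roots. Both papers quote the upper bound from~\cite{BU}.

In this work we prove the theorems of~\cite{WHS22}, for $N=D+1$ and all $q\geq3$, without any of these steps.
\begin{itemize}
\item A uniformly random basis of constant-weight vectors replaces the cyclic shifts. One symmetry argument then handles the supports and the coefficients together.
\item No privacy equations are set up or solved. We compute the distribution of a query in closed form, see~\eqref{eq:law}, and the demand does not appear in it.
\item When $D\mid K$, one line, see~\eqref{eq:vdm}, replaces the expansion in characteristic roots.
\item The upper bound is proved directly, by counting dimensions.
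\end{itemize}

Several ingredients come from earlier work. The shape of the queries, namely an interference vector and $D$ translates of it, is that of~\cite{WHS22}, which builds on~\cite{TSC}. Our random pair of weights has the same distribution as in~\cite{WHS25}. We express this distribution through the scalar recurrence~\eqref{eq:rec}, which counts stages in the sub-packetized scheme of~\cite{BU} and was studied further in~\cite{HWS25,H26}. The appendix of~\cite{HWS25} applies Vandermonde's identity to that recurrence when $D=2$. Finally, our dimension count is a linear-algebra version of the entropy induction in~\cite{SJ,BU}.

\section{Problem Setup}

We use the model of~\cite{WHS22}. Write $[k]=\{1,\dots,k\}$, and let $\F_q$ be the field with $q$ elements. The \emph{weight} $|c|$ of a vector $c$ is its number of nonzero entries, and $e_k$ is the $k$th unit vector. For $W\subseteq[K]$, let $\F_q^W$ be the space of vectors in $\F_q^K$ that vanish outside $W$.

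Each of $N$ non-colluding servers holds the messages $X_1,\dots,X_K$. These are independent and uniform on $\F_q^m$, so each has $B=m\log_2q$ bits. The user wants the messages indexed by a $D$-subset $W$ of $[K]$, where $1<D\leq K$. The \emph{demand} $W$ is uniformly distributed and independent of the messages.

Given $W$, the user draws queries $Q_1,\dots,Q_N$ independently of the messages and sends $Q_n$ to server $n$. In a \emph{scalar-linear} scheme, a query specifies a possibly empty list of vectors $c\in\F_q^K$. For each of them the server returns the $B$-bit combination $c\cdot X:=\sum_k c_kX_k$. A scheme must meet two conditions.
\begin{itemize}
\item \emph{Privacy:} for each $n$, the distribution of $Q_n$ given $W$ is the same for all $W$.
\item \emph{Recoverability:} $W$, the queries, and the answers determine $X_w$ for all $w\in W$.
\end{itemize}
The \emph{rate} is $DB$ divided by the expected total number of downloaded bits. The \emph{linear capacity} is the supremum of the rates of scalar-linear schemes.

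\section{Main Results}

The lower bound uses the following notation from~\cite{WHS22}. For $j\in[D]$, let
\[
l_j:=\frac{\operatorname{lcm}\bigl(\binom Dj,D\bigr)}{D},\qquad m_j:=\frac{Dl_j}{\binom Dj},
\]
and let $L:=[l_1,\dots,l_D]^\T$. Let $M$ be the $D\times D$ matrix with first row $L^\T$, with $M_{j+1,j}=m_j/m_{j+1}$ for $1\leq j<D$, and with zeros elsewhere. Put
\begin{equation}\label{eq:fg}
[f_1,\dots,f_D]:=L^\T M^{K-D},\qquad [g_1,\dots,g_D]:=L^\T(I+M)^{K-D}.
\end{equation}

\begin{theorem}\label{thm:1}
Let $1<D\leq K$ and $N=D+1$. For every $q\geq3$, the linear capacity is at least
\begin{equation}\label{eq:R}
R:=\frac{D}{N-\max_{j\in[D]}f_j/g_j}.
\end{equation}
For every $q$, it is at most
\begin{equation}\label{eq:upper}
\left(\frac{1-1/N^{\lfloor K/D\rfloor}}{1-1/N}+\left(\frac KD-\left\lfloor\frac KD\right\rfloor\right)\frac1{N^{\lfloor K/D\rfloor}}\right)^{-1},
\end{equation}
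which equals $\bigl(1+\frac{K-D}{DN}\bigr)^{-1}$ when $D\geq K/2$.
\end{theorem}

\begin{theorem}\label{thm:2}
Let $1<D\leq K$, $N=D+1$, and $q\geq3$. If $D\mid K$, then $R$ and the linear capacity both equal
\begin{equation}\label{eq:C}
C:=\frac{1-1/N}{1-1/N^{K/D}}.
\end{equation}
\end{theorem}

These are Theorems~1 and~2 of~\cite{WHS22}. There the field size enters in the construction, which is guaranteed for $q>D$. Since $D\geq2$, our hypothesis $q\geq3$ covers all of those fields. The next result is an addition, and is not used in proving the first two.

\begin{theorem}\label{thm:3}
Let $1<D\leq K$ and $N=D+1$. Over every finite field, some scalar-linear scheme with coefficients in $\{0,1\}$ has rate $(1-1/N)/(1-1/N^{K/D})$. In particular, if $D\mid K$, then the linear capacity equals $C$ for $q=2$ as well.
\end{theorem}

\begin{remark}
We make no claim that the rate $R$ is achievable when $q=2$ and $D\nmid K$. This case is also outside the range $q>D$ of~\cite{WHS22}.
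\end{remark}

\begin{remark}
The privacy argument of~\cite[Sec.~IV-B]{WHS22} needs every $j$-subset of $W=\{w_0,\dots,w_{D-1}\}$ to occur exactly $m_j$ times among the cyclic shifts of $l_j$ chosen subsets. This cannot always be arranged. For $D=10$ we have $m_4=1$, but $\{w_0,w_1,w_5,w_6\}$ is fixed by the shift by $5$ and so occurs an even number of times. Neither~\cite{WHS25} nor the proof below relies on that count.
\end{remark}

\section{Proof of Theorem~\ref{thm:1}}

Sections~\ref{sec:scheme} and~\ref{sec:prob} assume $q\geq3$ and prove the lower bound. Section~\ref{sec:upper} proves the upper bound for every $q$.

\subsection{Proposed Scheme}\label{sec:scheme}

Fix the demand $W$. A \emph{$j$-basis} is an ordered basis of $\F_q^W$ whose $D$ members all have weight $j$.

\begin{lemma}\label{lem:basis}
Let $q\geq3$ and $j\in[D]$. A $j$-basis exists, and each member of a uniformly random $j$-basis is uniform among the weight-$j$ vectors of $\F_q^W$.
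\end{lemma}

\begin{proof}
Given $w\in W$, take a weight-$j$ vector of $\F_q^W$ that is nonzero at $w$, and change that entry to another nonzero value. The two vectors differ by a nonzero multiple of $e_w$. Hence the weight-$j$ vectors span $\F_q^W$ and contain a basis.

Any of these vectors can be mapped to any other by permuting the coordinates in $W$ and multiplying them by nonzero scalars. Such a map permutes the $j$-bases. So any two of the vectors occupy a given position in equally many $j$-bases.
\end{proof}

The scheme has three steps. The probabilities $P_{i,j}$ are chosen in Section~\ref{sec:prob}.

\medskip\noindent
\textbf{Step 1:} The user draws a pair $(i,j)$, with $0\leq i\leq K-D$ and $1\leq j\leq D$, with probability $P_{i,j}$. Given this pair, the user independently draws a uniform weight-$i$ vector $U\in\F_q^{[K]\setminus W}$ and a uniform $j$-basis $(V_1,\dots,V_D)$. The $N$ vectors
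\[
U,\quad U+V_1,\quad\dots,\quad U+V_D
\]
are sent to the $N$ servers, one each, in uniformly random order.

\medskip\noindent
\textbf{Step 2:} A server that receives $c\neq0$ returns $c\cdot X$. A server that receives $0$ returns nothing, and the user takes its answer to be $0$.

\medskip\noindent
\textbf{Step 3:} The user subtracts $U\cdot X$ from the other answers and obtains $V_1\cdot X,\dots,V_D\cdot X$. These determine the desired messages, because $V_1,\dots,V_D$ is a basis of $\F_q^W$.

\subsection{Choice of the Probabilities}\label{sec:prob}

Let $t\in[D]$. Define $a_0,\dots,a_K\geq0$ as follows. Among the last $D$ terms, set $a_{K-D+t}:=m_t$ and set the others to $0$. Then, for $i=K-D,\dots,0$, set
\begin{equation}\label{eq:rec}
a_i:=\frac1D\sum_{j=1}^D\binom Dj a_{i+j}.
\end{equation}
Write $\sigma_k:=\sum_{i=0}^k\binom ki a_i$ and $\sigma:=\sigma_{K-D}$, so that $\sigma\geq a_{K-D}>0$. We take
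\begin{equation}\label{eq:P}
P_{i,j}:=\binom{K-D}{i}\binom Dj\frac{a_{i+j}}{D\sigma}.
\end{equation}
By~\eqref{eq:rec}, $\sum_{j=1}^DP_{i,j}=\binom{K-D}{i}a_i/\sigma$. Summing over $i$ shows that the $P_{i,j}$ add up to $1$.

\subsubsection*{Privacy}

Say that $c\in\F_q^K$ has \emph{type} $(i,j)$ if it has $i$ nonzero entries outside $W$ and $j$ inside $W$. Server $n$ receives $U$ with probability $1/N$, and one of the other $D$ vectors otherwise. So $Q_n$ has type $(i,0)$ with probability $\frac1N\sum_{j=1}^DP_{i,j}$, and has type $(i,j)$, for $j\geq1$, with probability $\frac DNP_{i,j}$. In both cases the probability of type $(i,j)$ is
\[
\binom{K-D}{i}\binom Dj\frac{a_{i+j}}{N\sigma}.
\]
There are $\binom{K-D}{i}\binom Dj(q-1)^{i+j}$ vectors of this type, and by Step~1 and Lemma~\ref{lem:basis} they are equally likely. Therefore
\begin{equation}\label{eq:law}
\mathbb P(Q_n=c\mid W)=\frac{a_{|c|}}{N\sigma\,(q-1)^{|c|}}\qquad\text{for all }c\in\F_q^K.
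\end{equation}
The right side does not involve $W$, which proves privacy.

\subsubsection*{Rate}

By~\eqref{eq:law}, each server returns nothing with probability $a_0/(N\sigma)$. Otherwise it returns $B$ bits. The rate is thus $D/(N-a_0/\sigma)$.

It remains to translate this into the notation of~\eqref{eq:fg}. For $0\leq i\leq K-D$, let
\[
A_i:=[a_{i+1}/m_1,\dots,a_{i+D}/m_D]^\T.
\]
Since $l_j/m_j=\binom Dj/D$, equation~\eqref{eq:rec} says that $L^\T A_i=a_i$. Since $m_1=1$, it follows that $MA_i=A_{i-1}$ for $i\geq1$. Also $A_{K-D}=e_t$. Hence $a_i=L^\T M^{K-D-i}e_t$ for $0\leq i\leq K-D$, and by the binomial theorem
\begin{equation}\label{eq:ident}
a_0=f_t,\qquad \sigma=L^\T(I+M)^{K-D}e_t=g_t.
\end{equation}
Choosing $t$ to maximize $f_t/g_t$ gives the rate $R$.

\begin{example*}
Let $K=4$, $D=2$, $N=3$, and $t=1$. Then $(a_0,\dots,a_4)=(2,\frac32,1,1,0)$ and $\sigma=6$. By~\eqref{eq:law}, a server sees a given support of size $s$ with probability $a_s/18$, whatever the demand. For $s=2$ this is the value $\frac1{18}$ that the example in~\cite{WHS22} obtains from six tables. The rate is $2/(3-\frac13)=\frac34$.
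\end{example*}

\subsection{The Upper Bound}\label{sec:upper}

Consider any scalar-linear scheme over any $\F_q$. Let $S_n\subseteq\F_q^K$ be the span of the vectors requested from server $n$, and let $S:=S_1+\dots+S_N$.

Recoverability forces $\F_q^W\subseteq S$ with probability one. Indeed, if $w\in W$ and $e_w\notin S$, then some $z\in\F_q^K$ is orthogonal to $S$ and has $z_w\neq0$. For a nonzero $y\in\F_q^m$, the dataset $(z_1y,\dots,z_Ky)$ gives the same answers as the zero dataset, although its $w$th message is different.

For $0\leq k\leq K$, let $\pi_k$ be the projection onto the first $k$ coordinates, and put
\[
\rho(k):=\sum_{n=1}^N\mathbb E[\dim\pi_kS_n\mid W].
\]
By privacy, $\rho(k)$ does not depend on $W$, so we may evaluate it under any demand.

If $k<D$, take $W=[D]$. Then $\dim\pi_kS=k$, and so $\rho(k)\geq k$. If $k\geq D$, take $W=\{k-D+1,\dots,k\}$. Since $\F_q^W\subseteq S$,
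\[
\sum_{n=1}^N\dim\pi_kS_n\;\geq\;\dim\pi_kS\;=\;D+\dim\pi_{k-D}S\;\geq\;D+\frac1N\sum_{n=1}^N\dim\pi_{k-D}S_n,
\]
and so $\rho(k)\geq D+\rho(k-D)/N$. Writing $K=uD+r$ with $0\leq r<D$ and iterating, we get
\begin{equation}\label{eq:rho}
\rho(K)\geq D\left(1+\frac1N+\dots+\frac1{N^{u-1}}\right)+\frac r{N^u}.
\end{equation}
Server $n$ returns at least $\dim S_n$ combinations, so the rate is at most $D/\rho(K)$. This gives~\eqref{eq:upper}. If $D\geq K/2$, then $u=1$ or $K=2D$, and in either case the right side of~\eqref{eq:rho} is $D+(K-D)/N$. Theorem~\ref{thm:1} is proved.\qed

\section{Proof of Theorem~\ref{thm:2}}

Take any $t\in[D]$ in Section~\ref{sec:prob}. Equation~\eqref{eq:rec} can be written as $\sum_{j=0}^D\binom Dja_{i+j}=Na_i$. For $0\leq k\leq K-D$, Vandermonde's identity then gives
\begin{equation}\label{eq:vdm}
\sigma_{k+D}=\sum_{i=0}^k\binom ki\sum_{j=0}^D\binom Dja_{i+j}=N\sigma_k.
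\end{equation}
If $D\mid K$, then~\eqref{eq:ident} and~\eqref{eq:vdm} yield $g_t=\sigma_{K-D}=N^{K/D-1}\sigma_0=N^{K/D-1}f_t$. Hence
\[
R=\frac{N-1}{N-N^{1-K/D}}=C.
\]
The upper bound~\eqref{eq:upper} also equals $C$, because its second summand vanishes.\qed

\section{Proof of Theorem~\ref{thm:3}}

We change only the way $U$ and $V_1,\dots,V_D$ are drawn in Step~1. The new choice corresponds to the geometric solution $a_i=x^i$ of~\eqref{eq:rec}, where $x:=N^{1/D}-1$. Each server will see independent biased bits. Queries with biased bits have been used before under relaxed notions of privacy, for example in~\cite{TDG}. Here the privacy is exact.

Let $b_j:=\binom Djx^j$ for $0\leq j\leq D$, and let $s_h:=b_1+\dots+b_h$, with $s_0:=0$. Then $s_D=(1+x)^D-1=D$. We claim that
\begin{equation}\label{eq:partial}
s_h\geq h\qquad\text{for all }h\in[D].
\end{equation}
This is clear if $b_1,\dots,b_h\geq1$. Otherwise one of these terms is smaller than $b_0=1$. The ratios $b_{j+1}/b_j=x(D-j)/(j+1)$ are decreasing, so all later terms are smaller than $1$ too. Then $s_h\geq s_D-(D-h)=h$.

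\subsubsection*{The queries}

The user makes three independent random choices.
\begin{itemize}
\item The vector $U$ vanishes on $W$. Its other entries are independent, each equal to $1$ with probability $x/(1+x)$ and to $0$ otherwise.
\item The elements of $W$ are listed in a uniformly random order $w_1,\dots,w_D$.
\item A number $\tau$ is drawn uniformly from $(0,1)$. For $h\in[D]$, let $j_h\in[D]$ be the index with $s_{j_h-1}<h-\tau\leq s_{j_h}$. This is the device of systematic sampling~\cite{Madow}.
\end{itemize}
By~\eqref{eq:partial} we have $j_h\leq h$, so we may set
\[
V_h:=\sum_{k=h-j_h+1}^{h}e_{w_k}.
\]
These vectors form a triangular matrix with ones on the diagonal. They are therefore a basis of $\F_q^W$ over every field, and Step~3 recovers the demand.

\subsubsection*{Privacy and rate}

Put $V_0:=0$. Server $n$ receives $U+V_H$, where $H$ is uniform on $\{0,\dots,D\}$ and independent of the three choices. Given $H\neq0$, the number $H-\tau$ is uniform on $(0,D)$, so $j_H=j$ with probability $b_j/D$. Thus $|V_H|=j$ with probability $b_j/N$ for every $0\leq j\leq D$.

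Given its weight, $V_H$ has a uniformly random support in $W$, because the order of $W$ is uniform. Each $j$-subset of $W$ is therefore the support with probability $x^j/N=x^j/(1+x)^D$. Multiplying by the distribution of $U$, we obtain
\[
\mathbb P(Q_n=c\mid W)=\frac{x^{|c|}}{(1+x)^K}\qquad\text{for all }c\in\{0,1\}^K.
\]
This does not depend on $W$, so the scheme is private. Each server returns nothing with probability $(1+x)^{-K}=N^{-K/D}$, so the rate is
\[
\frac{D}{N(1-N^{-K/D})}=\frac{1-1/N}{1-1/N^{K/D}}.
\]
When $D\mid K$, this meets the upper bound~\eqref{eq:upper}, which holds for every $q$.\qed

\begin{thebibliography}{10}

\bibitem{CGKS}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. 36th IEEE Symp. Foundations of Computer Science}, 1995, pp.~41--50.

\bibitem{SJ}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp.~4075--4088, 2017.

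\bibitem{TSC}
C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, pp.~7613--7627, 2019.

\bibitem{BU}
K.~Banawan and S.~Ulukus, ``Multi-message private information retrieval: Capacity results and near-optimal schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~10, pp.~6842--6862, 2018.

\bibitem{WHS22}
N.~Wang, A.~Heidarzadeh, and A.~Sprintson, ``Multi-message private information retrieval: A scalar linear solution,'' in \emph{Proc. 58th Allerton Conf. Communication, Control, and Computing}, 2022; arXiv:2208.13237.

\bibitem{WHS25}
N.~Wang, A.~Heidarzadeh, and A.~Sprintson, ``A low-complexity scheme for multi-message private information retrieval,'' arXiv:2502.14054, 2025.

\bibitem{HWS25}
A.~Heidarzadeh, N.~Wang, and A.~Sprintson, ``A linear programming approach to private information retrieval,'' in \emph{Proc. IEEE Int. Symp. Information Theory}, 2025; arXiv:2501.12286.

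\bibitem{H26}
A.~Heidarzadeh, ``On the subpacketization level of the Banawan--Ulukus multi-message PIR scheme,'' arXiv:2602.09417, 2026.

\bibitem{TDG}
R.~R. Toledo, G.~Danezis, and I.~Goldberg, ``Lower-cost $\epsilon$-private information retrieval,'' arXiv:1604.00223, 2016.

\bibitem{Madow}
W.~G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, vol.~20, no.~3, pp.~333--354, 1949.

\end{thebibliography}

\end{document}
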